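\documentclass[onecolumn,amsmath,amssymb,floatfix]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\xt}{\tilde x}
\newcommand{\xh}{\hat x}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}

\begin{document}

\title{How long does a Boolean pattern take\\ to surface from a Gaussian sea?}
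\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hebbian network of $N$ neurons that stores $k\ge1$ Boolean patterns and $p\ge0$ Gaussian ones can be caught in glassy states with no macroscopic overlap with any Boolean pattern. We ask how long it then takes to recall one without a cue, under Glauber dynamics or under alternating Gibbs sampling of the equivalent Restricted Boltzmann Machine.
\newline
Let $n=k+p$. At any fixed temperature $0<T<1$ and small load $n/N$, we prove that from every initial state a macroscopic Boolean overlap appears in mean time at most $N^Ce^{Cn}$, with $C=C(T)$. The exponent thus counts patterns rather than neurons. If $k=1$, or if $T$ is close to $1$, the same bound holds for reaching a pure retrieval state. For $n\ge N^{2/3}\ln N$ we prove a lower bound of the same exponential order for the worst initial state. At extensive load, letting $N\to\infty$, then $n/N\to0$, then $T\uparrow1$, the worst-case retrieval time is $\exp\{(3/8+o(1))n\}$, whatever the proportion of the two kinds of patterns. The case $p=0$ is the standard Hopfield model.
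\end{abstract}

\maketitle

\section{Introduction}

The Hopfield network \cite{Hop} and the Restricted Boltzmann Machine (RBM) with Gaussian hidden units are two descriptions of one probability measure, the patterns of the first being the weights of the second \cite{BBSC}. Since patterns are usually binary and weights are usually real, Agliari, Barra, Longo and Tantari \cite{ABLT} proposed a mixed network, in which a few Boolean patterns are stored in a \emph{sea} of Gaussian ones. At the replica symmetric level they found that the Boolean patterns are retrievable in the Amit--Gutfreund--Sompolinsky region \cite{AGS2}, and they conjectured that when both families are extensive only the total load matters. The equilibrium theory has since become rigorous. Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{Ali} computed the free energy of the Hopfield model at all loads and temperatures, precisely by reducing it to a Gaussian sea with finitely many Boolean fields (see also \cite{BD,CCM}).

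The free energy does not tell whether the network will ever find a retrieval state. If it starts in the sea, that is, in an ordered state that has no macroscopic overlap with any Boolean pattern, there is no cue to follow. How long does it stay there?

Rigorous work at high storage has mostly concerned the neighbourhood of a pattern, its stability and its basin of attraction \cite{Newman,KP,BG}. Long time scales have been analysed when the number of patterns is fixed \cite{BM,Shk}, using in \cite{Shk} the potential theory of \cite{BEGK}. For couplings of low rank there are also sampling algorithms and bounds on the number of slow modes \cite{KLR,KLV}. The glassy phase has been simulated in \cite{MTSC}. We know of no earlier estimate of the time needed to leave it when the number of patterns grows with the size of the network.

Let there be $N$ neurons and $n$ patterns, $k\ge1$ of which are Boolean, and fix a temperature $0<T<1$. At small load $\alpha=n/N$ the random part of the free energy landscape has size $\sqrt{nN}$, so one might expect a waiting time of order $\exp\{c\sqrt{nN}\}$. We prove that it is much shorter.
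\newline
For small $\alpha$, from \emph{every} initial state, a macroscopic Boolean overlap appears in mean time at most $N^Ce^{Cn}$. If $k=1$, or if $T$ is close to $1$, a pure retrieval state is reached within the same bound (Theorem \ref{th:upper}).
\newline
For $N^{2/3}\ln N\le n\le N$, some initial states need a time at least $\exp\{(3/8-o(1))\,n\,(T/T_g)^2\}$, where $T_g=1+\sqrt\alpha$ is the spin-glass temperature (Theorem \ref{th:lower}).
\newline
For a small extensive load and $T$ close to $1$ the exponent is $(3/8+o(1))n$, the limits being taken in the order $N\to\infty$, $\alpha\to0$, $T\uparrow1$ (Theorem \ref{th:sharp}). In this sense every stored pattern, Boolean or Gaussian, costs a factor $e^{3/8}$ in waiting time.

The mechanism is easy to describe near $T=1$. Turning a state of the sea until it has overlap $a$ with a Boolean pattern costs a free energy $N\sqrt\alpha\,a^2/2$, because the state loses its fit to the disorder. It also gains $Na^4/6$, because a Boolean variable has negative fourth cumulant. The barrier is therefore
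\begin{equation}\label{heur}
N\max_a\Big(\frac{\sqrt\alpha}{2}a^2-\frac{a^4}{6}\Big)=\frac38\,n .
\end{equation}
The work consists in showing that a route this cheap leaves from every trap, and that the sea at equilibrium has no cheaper one. Neither step assumes replica symmetry or uses a formula for the free energy. The closest precedent we know is the study of the spiked tensor model by Ben Arous, Gheissari and Jagannath \cite{BGJ}. There a signal that is flat near zero overlap competes with a free energy well, which gives stretched exponential lower bounds on the recovery time.

\subsection{Two dynamics for Hopfield networks and Restricted Boltzmann Machines}

Let $\Xi$ be an $N\times n$ matrix whose columns are the patterns, and denote its rows by $\xi_i\in\R^n$. For $\sigma\in\{-1,1\}^N$, the vector of Mattis magnetizations is $m(\sigma)=\Xi^\top\sigma/N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

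\begin{defi}
The Hebbian Hamiltonian is $H_N(\sigma)=-\frac1N\sum_{i<j}(\xi_i\cdot\xi_j)\sigma_i\sigma_j$. It differs from $-\frac N2|m(\sigma)|^2$ by a constant, so the Gibbs measure at inverse temperature $\beta=1/T$ is $\omega(\sigma)\propto\exp\{\beta N|m(\sigma)|^2/2\}$.
\end{defi}

\begin{defi}
The associated RBM is the probability measure on $\{-1,1\}^N\times\R^n$ given by
\[
\mathsf P(\sigma,dx)\propto\exp\Big\{-\frac{N|x|^2}{2\beta}+\sigma\cdot\Xi x\Big\}\,dx .
\]
Its visible marginal is $\omega$. Its hidden marginal is $Q(dx)\propto e^{N\Phi(x)}dx$, where
\[
\Phi(x)=-\frac{|x|^2}{2\beta}+\frac1N\sum_{i=1}^Nf(\xi_i\cdot x),\qquad f=\ln\cosh .
\]
\end{defi}

We write $\mathsf E$ for the expectation under $\mathsf P$. Given $\sigma$, the hidden layer is Gaussian with mean $\beta m(\sigma)$ and covariance $(\beta/N)\,\mathrm{Id}$. Given $x$, the neurons are independent with means $\tanh(\xi_i\cdot x)$.

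\begin{defi}
In \emph{Glauber dynamics} each neuron is resampled at rate one from its conditional law under $\omega$. In \emph{alternating Gibbs sampling} one unit of time consists of drawing $x$ given $\sigma$, and then a new $\sigma$ given $x$.
\end{defi}

Both chains are reversible for $\omega$, and the kernel of the second is positive semidefinite. Their Dirichlet forms are $\cD_G(\varphi)=\sum_i\mathsf E\Var(\varphi\,|\,\sigma_{-i})$ and $\cD_A(\varphi)=\mathsf E\Var(\varphi\,|\,x)$, where $\sigma_{-i}=(\sigma_j)_{j\ne i}$. The Efron--Stein inequality, applied conditionally on $x$, gives
\begin{equation}\label{compare}
\cD_A(\varphi)\le\sum_i\mathsf E\Var(\varphi\,|\,\sigma_{-i},x)\le\cD_G(\varphi).
\end{equation}
This will let us treat the two chains together. \emph{All our statements hold for both.}

\section{Retrieval times of mixed Hebbian networks}

\begin{defi}
In the mixed Hebbian network the entries of $\Xi$ are independent. The first $k\ge1$ columns have entries $\pm1$ with equal probability, and the remaining $p\ge0$ columns have standard Gaussian entries. We assume $n=k+p\ge2$ and set
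\[
\alpha=\frac nN,\qquad \ab=\frac{n+\ln N}{N}.
\]
\end{defi}

Throughout, $\beta>1$ is fixed and $m_*$ is the positive solution of $m=\tanh\beta m$. The symbol $\E$ averages over the patterns. An event holds \emph{with high probability} (w.h.p.) if its probability over the patterns tends to one as $N\to\infty$, along any sequence $(k,p)$ that meets the stated assumptions. Unless called absolute, the positive constants $c,C$ may depend on $\beta$, and they may change from line to line.

\begin{defi}
The sets of \emph{emerged} states and of \emph{pure retrieval} states are
\[
\cE(r)=\Big\{\sigma:\max_{\nu\le k}|m_\nu(\sigma)|\ge r\Big\},\qquad
\cR(r)=\Big\{\sigma:\min_{\nu\le k,\ \pm}|m(\sigma)\pm m_*e_\nu|\le r\Big\},
\]
where $e_1,\dots,e_n$ is the standard basis. For a set $\cS$ of configurations, $\cT(\cS)$ is the mean time at which the dynamics first enters $\cS$, maximized over the initial configuration.
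\end{defi}

Upper bounds on $\cT$ can be obtained from the hidden layer alone. The conditioning argument below is that of Bauerschmidt and Bodineau \cite{BB}, adapted to hitting times. From now on $F$ denotes an arbitrary smooth function on $\R^n$ that is bounded together with its gradient.

\begin{proposition}\label{p:reduce}
Assume $\|\Xi\|^2\le2N$. Let $U\subset\R^n$ be such that $\mathsf P(\sigma\in\cS\,|\,x)\ge1/2$ for all $x\in U$. If $M\ge1$ and, for all $F$,
\begin{equation}\label{hardy}
\int F^2dQ\le M\Big(\int|\nabla F|^2dQ+\int_UF^2dQ\Big),
\end{equation}
then $\cT(\cS)\le CN^2M$.
\end{proposition}

\begin{proof}
Let $\varphi$ vanish on $\cS$ and put $F(x)=\mathsf E(\varphi\,|\,x)$. For a unit vector $u$ we have $u\cdot\nabla F=\Cov(\varphi,\sigma\cdot\Xi u\,|\,x)$, so $|\nabla F|^2\le2N\Var(\varphi\,|\,x)$. For $x\in U$, Cauchy--Schwarz gives $F^2\le\frac12\mathsf E(\varphi^2|\,x)$, that is, $F^2\le\Var(\varphi\,|\,x)$. Hence
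\[
\omega(\varphi^2)=\cD_A(\varphi)+\int F^2dQ\le4NM\,\cD_A(\varphi)\le4NM\,\cD_G(\varphi).
\]
The semigroup of either chain, killed on $\cS$, therefore has norm at most $e^{-t/(4NM)}$ on $L^2(\omega)$. Starting from $\sigma$, the probability of avoiding $\cS$ up to time $t$ is then at most $\omega(\sigma)^{-1/2}e^{-t/(4NM)}$. Since $|m|^2\le2$, we have $\omega(\sigma)\ge2^{-N}e^{-\beta N}$, and the claim follows.
\end{proof}

\section{Escape routes from the sea}\label{s:upper}

In this Section we establish \eqref{hardy}. The plan has three steps. First, an integration by parts confines the problem to the points where $\nabla\Phi$ is small. Second, we identify those among them that already correspond to emerged or retrieval states. Third, from each remaining point we follow a short arc of a great circle, along which the density of $Q$ drops by at most a factor $e^{B}$ and ends up larger than it was. The arcs are meridians about a small number of fixed axes, so their congestion is only polynomial, and $B$ is the exponent of the retrieval time.

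For $x\in\R^n\setminus\{0\}$ let $\rho=|x|$ and $\xh=x/\rho$. Let $\xt$ be the vector $x$ with its Gaussian coordinates set to zero, and let $a=a(x)=\max_{\nu\le k}|x_\nu|$. Put $\Pb=\E\Phi$, $S=\xi_1\cdot x$, and
\[
\lambda(x)=\E f''(S)-\frac1\beta,\qquad K(x)=-\E f''''(S),\qquad
D(x)=\frac{K(x)}3\diag(\xt_j^2),\qquad W=\frac{\Xi^\top\Xi}N-\mathrm{Id}.
\]
The next two propositions describe the averaged landscape and its fluctuations. They are proved in Appendices \ref{a:mean} and \ref{a:noise}.

\begin{proposition}\label{p:mean}
For $|x|\le R$ and $w\perp x$, with constants depending only on $R$,
\begin{align}
\partial_j\Pb(x)&=x_j\big(\lambda+D_{jj}+O(\xt_j^4)\big),\label{meangrad}\\
w^\top\nabla^2\Pb(x)\,w&=\lambda|w|^2+3\,w^\top Dw+O(a^4|w|^2).\label{meanhess}
\end{align}
Moreover $|K|\le2$ and $K(x)=K_0(\rho)+O(a^2)$, where $K_0$ is a positive, continuous, decreasing function with $K_0(0)=2$.
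\end{proposition}

\begin{proposition}\label{p:noise}
There is an absolute constant $C$ such that, if $\ab\le1/C$, then w.h.p.\ $\|W\|\le C\sqrt{\ab}$, $\frac1N\sum_i|\xi_i|^4\le4n^2$, and for all $x$
\[
\|\nabla^2(\Phi-\Pb)(x)-W\|\le\varepsilon(\rho)\sqrt{\ab},\qquad
|\nabla(\Phi-\Pb)(x)-Wx|\le\rho\,\varepsilon(\rho)\sqrt{\ab},
\]
where $\varepsilon(\rho)=C(\rho^2+\ab^{1/4})$.
\end{proposition}

For the rest of this Section we work on the event of Proposition \ref{p:noise}, with $\ab$ small enough in terms of $\beta$. In particular $\|\Xi\|^2\le2N$. We take $R=\max(4,2\beta)$, so that the constants in Proposition \ref{p:mean} are absolute when $\beta\le2$.

Let $A=W+D$ and $\mu(x)=\xh^\top A\xh$. Consider a great circle of the sphere of radius $\rho\le R$, run at constant speed, that passes through $x$ with velocity $w\perp x$. The second derivative of $\Phi$ along it is $\mathcal H_x(w)=w^\top\nabla^2\Phi\,w-|w|^2\,x\cdot\nabla\Phi/\rho^2$. The term $\lambda$ cancels in this expression, and the two propositions give
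\begin{align}
w\cdot\nabla\Phi/\rho&=w^\top A\xh+O\big((\varepsilon(\rho)\sqrt{\ab}+a^4)|w|\big),\label{first}\\
\mathcal H_x(w)&=w^\top(A-\mu)w+2\,w^\top Dw+O\big((\varepsilon(\rho)\sqrt{\ab}+a^4)|w|^2\big).\label{second}
\end{align}
The constant in front of $\varepsilon(\rho)\sqrt{\ab}$ is at most $2$.

\begin{defi}
With $\rho_0=(1-1/\beta)/6$, the set of almost critical points is
\[
\cC=\{x:\ |\nabla\Phi(x)|^2\le4\ab,\ |x|\ge\rho_0\}.
\]
\end{defi}

\begin{proposition}\label{p:crit}
For all $F$, $\displaystyle\int F^2dQ\le C\int|\nabla F|^2dQ+Cn\int_\cC F^2dQ$.
\end{proposition}

\begin{proof}
This is a Lyapunov estimate of the kind used in \cite{BBCG}. Integrating by parts,
\[
\int F^2(N|\nabla\Phi|^2+\Delta\Phi)\,dQ=-2\int F\,\nabla F\cdot\nabla\Phi\,dQ
\le\frac N2\int F^2|\nabla\Phi|^2dQ+\frac2N\int|\nabla F|^2dQ .
\]
Thus $\int F^2\mathcal V\,dQ\le\frac4N\int|\nabla F|^2dQ$, with $\mathcal V=N|\nabla\Phi|^2+2\Delta\Phi$. Since $f$ is convex, $\Delta\Phi\ge-n$. So $\mathcal V\ge-2n$ everywhere, and $\mathcal V\ge2n$ where $|\nabla\Phi|^2>4\ab$. For $|x|<\rho_0$, Cauchy--Schwarz and $\tanh^4t\le t^2$ give
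\[
\Delta\Phi=-\frac n\beta+\frac1N\sum_i|\xi_i|^2\big(1-\tanh^2(\xi_i\cdot x)\big)\ge n\Big(1-\frac1\beta-\|W\|-3|x|\Big)\ge c .
\]
Hence $\mathcal V\ge c$ outside $\cC$, which proves the claim.
\end{proof}

We now locate $\cC$. Since $\nabla\Phi=\mathsf E(m\,|\,x)-x/\beta$ and $|m|\le\sqrt2$, every $x\in\cC$ has $\rho\le2\beta$, and therefore $|\nabla\Pb(x)|\le C\sqrt{\ab}$. When $\beta\le2$ more is true. We have $t^2-t\tanh t\ge ct^4/(1+t^2)$, and the right side is convex in $t^2$. Jensen's inequality then gives $x\cdot\nabla\Pb\le(\beta-1)\rho^2-c\rho^4$ for $\rho\le4$, with $c$ absolute. As $\rho\ge\rho_0$ and $\ab$ is small, there is an absolute $C_0$ such that
\begin{equation}\label{radius}
\rho^2\le C_0(\beta-1)\qquad\text{for }x\in\cC,\ \beta\le2 .
\end{equation}

Let $K_1=K_0(R)/2$. Choose $a_0>0$, depending only on $R$, such that for $a\le2a_0$ we have $K\ge K_1$ and the term $O(a^4|w|^2)$ in \eqref{second} is at most $K_1a^2|w|^2/50$. Let $\beta_0\in(1,2]$ be an absolute constant with $C_0(\beta_0-1)\le a_0^2$; it will be decreased once more in the next proof. Set
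\[
U=\{x\in\cC:\ a\ge\kappa\rho\},\qquad
\kappa=\begin{cases}3/4&\text{if }\beta<\beta_0,\\ \min\{3/4,\ a_0/(2\beta)\}&\text{otherwise.}\end{cases}
\]
In both cases $a\le\min(a_0,3\rho/4)$ on $\cC\setminus U$.

\begin{proposition}\label{p:target}
Let $r_0=\kappa\rho_0/(2\beta)$. For $x\in U$ we have $\mathsf P(\sigma\in\cE(r_0)\,|\,x)\ge1/2$. If $k=1$ or $\beta<\beta_0$, we also have $\mathsf P(\sigma\in\cR(C_*\sqrt{\ab})\,|\,x)\ge1/2$, for a constant $C_*=C_*(\beta)$.
\end{proposition}

\begin{proof}
Given $x$, the variances of the coordinates of $m$ add up to at most $2\alpha$. So for $x\in\cC$ we have $|m-x/\beta|\le4\sqrt{\ab}$ with conditional probability at least $1/2$. This proves the first claim.

For the second, let $|x_\nu|=a$ with $\nu\le k$, and write \eqref{meangrad} as $\partial_j\Pb=x_j(\lambda+\gamma_j)$, where $\gamma_j=0$ for $j>k$. We claim that $\gamma_\nu-\gamma_j\ge c$ for all $j\ne\nu$. If $\beta<\beta_0$, then $x_\nu^2-x_j^2\ge\rho^2/8$, so $\gamma_\nu-\gamma_j\ge K_1\rho^2/24-O(\rho^4)$. By \eqref{radius} this is at least $K_1\rho_0^2/48$, provided $\beta_0$ is close enough to $1$. If $k=1$, let $q(t)=\E\sech^2(t+\zeta\sqrt{\rho^2-a^2})$, with $\zeta$ standard Gaussian. Then $\gamma_1=\frac1a\int_0^aq(t)\,dt-q(a)$. As a convolution of even log-concave functions, $q$ is nonincreasing on $[0,\infty)$. It is strictly decreasing there, being analytic and nonconstant. So $\gamma_1>0$, uniformly on the compact set $\kappa\rho_0\le a\le\rho\le2\beta$.

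Now $|\nabla\Pb|\le C\sqrt{\ab}$ and $a\ge\kappa\rho_0$ give $|\lambda+\gamma_\nu|\le C\sqrt{\ab}$. Hence $|\lambda+\gamma_j|\ge c/2$ for $j\ne\nu$, and so $|x-x_\nu e_\nu|\le C\sqrt{\ab}$. Since $\|\nabla^2\Pb\|\le1$, it follows that $|\tanh a-a/\beta|\le C\sqrt{\ab}$. The only positive zero of $\tanh a-a/\beta$ is $\beta m_*$, and it is simple. Thus $x/\beta$ is within $C\sqrt{\ab}$ of $\pm m_*e_\nu$.
\end{proof}

It remains to deal with $\cC\setminus U$. Given an axis $v\ne0$, a point off the axis can be written as $x=\rho(\sin\theta\,v/|v|+\cos\theta\,u)$, with $|\theta|<\pi/2$ and $u\perp v$ a unit vector. Let $x^s$ be the point obtained by replacing $\theta$ with $\theta+s$. Since $dx=\rho^{n-1}\cos^{n-2}\theta\,d\rho\,d\theta\,du$, the logarithm of the density of $Q$ along this meridian is, up to a constant,
\[
h(s)=N\Phi(x^s)+(n-2)\ln\cos(\theta+s).
\]

\begin{defi}
Let $0<\ell\le1$ and $B\ge0$. The point $x$ has an \emph{exit} with axis $v$, length $\ell$ and depth $B$ if, for one of the two signs, $|\theta\pm\ell|<\pi/2$ and
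\[
h(\pm s)\ge h(0)-B\quad(0\le s\le\ell),\qquad h(\pm\ell)\ge h(0)+4\ln N .
\]
\end{defi}

\begin{proposition}\label{p:transport}
Suppose that every point of $\cC\setminus U$ has an exit of depth $B$, and that these exits use at most $3k$ pairs $(v,\ell)$. Then $\cT(\cE(r_0))\le CN^4e^B$. If $k=1$ or $\beta<\beta_0$, the same bound holds for $\cT(\cR(C_*\sqrt{\ab}))$.
\end{proposition}

\begin{proof}
Let $X$ be the set of points of $\cC\setminus U$ that have an exit with a given pair $(v,\ell)$ and a given sign, say $+$. For $x\in X$, Cauchy--Schwarz along the arc gives
\[
F(x)^2e^{h(0)}\le2N^{-4}F(x^\ell)^2e^{h(\ell)}+2\ell R^2e^B\int_0^\ell|\nabla F(x^s)|^2e^{h(s)}ds .
\]
Integrate against $\rho^{n-1}d\rho\,d\theta\,du$, which is invariant under shifts of $\theta$. We obtain
\[
\int_XF^2dQ\le2N^{-4}\int F^2dQ+2R^2e^B\int|\nabla F|^2dQ .
\]
Sum over the at most $6k$ sets $X$ and insert the result in Proposition \ref{p:crit}. The term $CnkN^{-4}\int F^2dQ$ is absorbed by the left side, and \eqref{hardy} follows with $M=CN^2e^B$. Propositions \ref{p:reduce} and \ref{p:target} conclude the proof.
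\end{proof}

We construct the exits in two ranges of $a$, separated by the scale $\ab^{1/4}$ suggested by \eqref{heur}. In both, $\nu\le k$ is an index with $|x_\nu|=a$, and $\tau$ is the unit tangent to the arc in the direction of increasing $s$.

\begin{proposition}\label{p:free}
There is $L=L(\beta)$ such that every $x\in\cC\setminus U$ with $a\ge L\ab^{1/4}$ has an exit with axis $e_\nu$, length $\ab^{1/4}$ and depth $0$.
\end{proposition}

\begin{proof}
For $|s|\le\ab^{1/4}$ we have $|x^s-x|\le Ra/L$. So both $|x^s_\nu|$ and $a(x^s)$ equal $a(1+O(1/L))$, and $\tau_\nu^2=\cos^2(\theta+s)\ge7/16-O(1/L)$. At the point $x^s$ we have $3\tau^\top D\tau\ge K(x^s_\nu)^2\tau_\nu^2$, while $D$ contributes at most $Ka(x^s)^2/3$ to $\mu$. For $L$ large, \eqref{second} gives
\[
\mathcal H_{x^s}(\tau)\ge K_1a^2\Big(\frac7{16}-\frac13-\frac1{50}-O(1/L)\Big)-C\sqrt{\ab}\ge\Big(\frac{K_1L^2}{20}-C\Big)\sqrt{\ab}.
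\]
Hence $h''=N\rho^2\mathcal H_{x^s}(\tau)-(n-2)/\cos^2(\theta+s)\ge8N\sqrt{\ab}$ if $L$ is large enough. In one of the two directions $h$ is therefore nondecreasing, and it gains at least $4N\ab\ge4\ln N$.
\end{proof}

For smaller $a$ there may be a barrier. We allow the axis to differ from $e_\nu$, so that the sea can rearrange while the Boolean overlap grows. This freedom is what will produce the sharp constant.

\begin{proposition}\label{p:cross}
There is an absolute constant $C_1$ with the following property. Given $V\ge1$ and $\eta\in(0,1]$, there is $L'=L'(\beta,V)$ such that the following holds when $\ab$ is small enough in terms of $\beta,V,\eta$. Let $x\in\cC$ have $a\le L\ab^{1/4}$, let $v_\nu=1$ and $|v|\le V$, and put
\[
b=\frac{v^\top(\mu(x)-W)v}{\sqrt{\ab}}+C_1\rho^2|v|^2+\eta,\qquad d=\frac{K_0(\rho)\,a^2}{3\sqrt{\ab}} .
\]
Then $x$ has an exit with axis $v$, length $L'\ab^{1/4}$ and depth
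\begin{equation}\label{depth}
B=\frac{3\,(b-d)_+^2}{4K_0(\rho)}\,N\ab .
\end{equation}
\end{proposition}

\begin{proof}
Note that $|b|$ is bounded in terms of $\beta$ and $V$. We take $L'$ as fixed and choose it in the last step. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\ab\to0$ with $\beta,V,L'$ fixed, uniformly on the arc $|s|\le L'\ab^{1/4}$. We abbreviate $K_0=K_0(\rho)$.

\emph{Geometry of the arc.} Let $w=w(s)=v-(v\cdot\xh^s)\xh^s$, so that $\tau=w/|w|$. Since $|x^s-x|=O(\ab^{1/4})$, we have $a(x^s)=O(\ab^{1/4})$, $w_\nu=1+o(1)$ and $|w(s)|=|w(0)|(1+o(1))$. In particular $\cos(\theta+s)=|w|/|v|\ge1/(2V)$, so the arc stays away from the poles. Also $K=K_0+o(1)$, $\|A\|=O(\sqrt{\ab})$ and $\mathcal H_{x^s}(\tau)=O(\sqrt{\ab})$.

The matrix $D$ contributes $K\|\xt\|_4^4/(3\rho^2)$ to $\mu$. Here $\|\xt\|_4\le\sqrt{a\rho}=O(\ab^{1/8})$, and $\|\xt\|_4$ varies by $O(\ab^{1/4})$ along the arc. Its fourth power thus varies by $O(\ab^{5/8})$. The contribution of $W$ varies by $O(\ab^{3/4})$, and so
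\begin{equation}\label{mu}
\mu(x^s)=\mu(x)+o(\sqrt{\ab}).
\end{equation}

\emph{Steep arcs.} The slope $\tau\cdot\nabla\Phi$ varies by $O(\ab^{3/4})$ along the arc. If its modulus is at least $\ab^{5/8}$ somewhere, then it is at least $\ab^{5/8}/2$ everywhere. The Jacobian contributes only $O(N\ab)$ to $h'$. So $h$ is monotone and gains at least $cN\ab^{7/8}\ge4\ln N$ in one direction, which is an exit of depth $0$.

\emph{Flat arcs.} Otherwise \eqref{first} gives $|w^\top A\xh^s|\le C\rho^2|v|\sqrt{\ab}+o(\sqrt{\ab})$ on the whole arc, with $C$ absolute. By the definition of $\mu$, at the point $x^s$,
\[
w^\top(A-\mu)w=v^\top(A-\mu)v-2(v\cdot\xh^s)\,w^\top A\xh^s .
\]
Since $D$ is diagonal and nonnegative, $v^\top Dv+2w^\top Dw\ge(3+o(1))D_{\nu\nu}=K_0(x^s_\nu)^2+o(\sqrt{\ab})$. Together with \eqref{second} and \eqref{mu}, this gives, for a suitable absolute $C_1$,
\[
\mathcal H_{x^s}(w)\ge K_0(x^s_\nu)^2-(b-\eta+o(1))\sqrt{\ab}.
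\]
Introduce the variable $t=\ab^{-1/4}\big(x_\nu+s\rho/|w(0)|\big)$ and the function $\chi(t)=h(s)/(N\ab)$. Then $x^s_\nu=\ab^{1/4}(t+o(1))$ and $dx^s/dt=\ab^{1/4}(1+o(1))\,w$. The Jacobian contributes $O(\sqrt{\ab})$ to $\chi''$. For small $\ab$ we conclude that
\[
\chi''(t)\ge K_0t^2-b\qquad\text{for }|t-t_0|\le J,
\]
where $t_0=\ab^{-1/4}x_\nu\in[-L,L]$ and $J=\rho L'/|w(0)|\ge\rho_0L'/V$.

\emph{The one-dimensional problem.} Let $\psi(t)=\frac{K_0}{12}(3b/K_0-t^2)_+^2$. This function is $C^1$ and nonnegative. Where it is positive, $\psi''=K_0t^2-b$, and where it vanishes, $K_0t^2-b\ge0$. Hence $\chi-\psi$ is convex, and so it is nondecreasing as $t$ moves away from $t_0$ in one of the two directions. In that direction
\[
\chi(t)-\chi(t_0)\ge-\psi(t_0)=-\frac{3(b-d)_+^2}{4K_0},
\]
which is the depth \eqref{depth}. Moreover $(\chi-\psi)''\ge1$ for $|t|\ge t_1$, with $t_1=t_1(\beta,V)$. If $J\ge t_1+L$, the gain of $\chi$ at the end of the arc is thus at least $\frac12(J-t_1-L)^2-\psi(t_0)$. We choose $L'$ so large that this is at least $4$. Then $h$ gains at least $4N\ab\ge4\ln N$.
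\end{proof}

We can now state the first main result.

\begin{theorem}\label{th:upper}
There is an absolute constant $\beta_0>1$, and for every $\beta>1$ there are positive constants $\alpha_0,r_0,c,C,C_*$, such that the following hold w.h.p.\ when $\ab\le\alpha_0$.
\begin{itemize}
\item[(a)] $\cT(\cE(r_0))\le N^Ce^{Cn}$.
\item[(b)] If $k=1$ or $\beta<\beta_0$, then $\cT(\cR(C_*\sqrt{\ab}))\le N^Ce^{Cn}$.
\item[(c)] If $p=0$ and $k\le cN^{1/3}$, the right sides in (a) and (b) can be replaced by $CN^4$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition \ref{p:free} when $a\ge L\ab^{1/4}$. Otherwise apply Proposition \ref{p:cross} with $v=e_\nu$ and $V=\eta=1$. Every point of $\cC\setminus U$ then has an exit of depth $CN\ab=C(n+\ln N)$, and only $2k$ pairs $(v,\ell)$ are used. Proposition \ref{p:transport} gives (a) and (b). In case (c), every $x\in\cC$ has $a\ge\rho_0/\sqrt k\ge L\ab^{1/4}$, so Proposition \ref{p:free} suffices and $B=0$.
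\end{proof}

\begin{remark}
In the low storage regime $n=O(\ln N)$ the bound is polynomial. Thus, if the network holds a single Boolean pattern besides logarithmically many real ones, it reaches the Boolean one in polynomial time, even when it is prepared in the state $\sigma_i=\mathrm{sign}\,\Xi_{i\mu}$ that best matches a real pattern.
\end{remark}

\begin{remark}
Some restriction in (b) is to be expected. For $k\ge3$ and low temperature, odd mixtures of Boolean patterns are locally stable \cite{AGS1}. They are emerged states, but not pure ones.
\end{remark}

\section{The depth of the sea}

We turn to lower bounds. We first show that, at equilibrium, the sea is enclosed by a shell of exponentially smaller weight. We then sharpen the choice of axis in Proposition \ref{p:cross} until the two bounds meet.

Assume $N^{2/3}\ln N\le n\le N$ and put
\[
\vartheta=\sqrt{\frac{n-3}N},\qquad b_*=\frac{\vartheta}{\beta(1+\vartheta)},\qquad a_*=\sqrt{\frac{3b_*}2},\qquad\delta=\Big(\frac{\ln N}N\Big)^{1/6}.
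\]
Then $a_*\le1$, $\delta=o(a_*)$ and $N\delta^2=o(n)$. With probability at least $1-2e^{-N}$ we have $\|\Xi\|\le C\sqrt N$ (see \eqref{opnorm}), so that $|m|\le C$. The law of $x$ given $\sigma$ being Gaussian, there is then a constant $R_1=R_1(\beta)\ge1$ such that, for large $N$,
\begin{equation}\label{close}
\mathsf P\big(|x|\le R_1,\ \|x-\beta m(\sigma)\|_\infty\le\delta\ \big|\ \sigma\big)\ge\tfrac12\qquad\text{for all }\sigma .
\end{equation}

\begin{proposition}\label{p:shell}
Let $X_0=\{|x|\le R_1,\ a(x)\le\delta\}$ and $X_*=\{|x|\le2R_1,\ |a(x)-a_*|\le2\delta\}$. Then w.h.p.
\[
\frac{Q(X_*)}{Q(X_0)}\le\exp\Big\{-\frac38Nb_*^2+CN\delta^2\Big\}.
\]
\end{proposition}

The proof is in Appendix \ref{a:shell}. Its main point is that a Gaussian pattern can be given the larger weight $1+\vartheta$ without changing the free energy to the relevant order, because such a change is almost undetectable from the couplings. A pattern of weight one must then pay a definite price for acquiring an overlap, whatever the structure of the glassy phase.

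\begin{theorem}\label{th:lower}
Let $\beta>1$ and $N^{2/3}\ln N\le n\le N$. Then w.h.p.
\[
\cT\big(\cE(2\alpha^{1/4})\big)\ge\exp\Big\{\frac{3\,n}{8\beta^2(1+\sqrt\alpha)^2}-CN^{2/3}(\ln N)^{1/3}\Big\}.
\]
\end{theorem}

\begin{proof}
The set $\cA=\{\sigma:\beta\max_{\nu\le k}|m_\nu|\le a_*\}$ is disjoint from $\cE(2\alpha^{1/4})$. We first bound its weight from below. Suppose that $x\in X_0$ and $\pm\beta m_\nu(\sigma)>a_*$ for some $\nu\le k$. Then $x\pm a_*e_\nu$ lies in $X_*$, and it is closer to $\beta m(\sigma)$ than $x$ is. This translation therefore increases the density of $\mathsf P$. Summing over $\nu$ and the sign gives $\mathsf P(x\in X_0,\sigma\notin\cA)\le2k\,Q(X_*)$. By Proposition \ref{p:shell}, $\omega(\cA)\ge Q(X_0)/2$.

Flipping one neuron changes each Boolean magnetization by $2/N$. So Glauber dynamics can leave $\cA$ only from configurations with $|\beta\max_{\nu\le k}|m_\nu|-a_*|\le2\beta/N$. By \eqref{close}, these have total weight at most $2Q(X_*)$. Using \eqref{compare},
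\[
\cD_A(\mathbf 1_\cA)\le\cD_G(\mathbf 1_\cA)\le2N\,Q(X_*).
\]
For either chain, the Dirichlet form of $\mathbf 1_\cA$ is the mean number of exits from $\cA$ per unit time at stationarity. Started from $\omega(\cdot\,|\,\cA)$, the chain thus leaves $\cA$ by time $t$ with probability at most $4Nt\,Q(X_*)/Q(X_0)$. The theorem follows from Proposition \ref{p:shell}, since $Nb_*^2\ge(n-3)/(\beta^2(1+\sqrt\alpha)^2)$.
\end{proof}

For small $\alpha$, both targets of Theorem \ref{th:upper} are contained in $\cE(2\alpha^{1/4})$. This gives the following

\begin{corollary}
For every $\beta>1$ there are $c,C>0$ such that, if $N^{2/3}\ln N\le n\le cN$, then w.h.p.\ $e^{cn}\le\cT(\cE(r_0))\le e^{Cn}$. If $k=1$ or $\beta<\beta_0$, the same holds for $\cT(\cR(C_*\sqrt{\ab}))$.
\end{corollary}

Near the critical temperature the constant can be identified.

\begin{theorem}\label{th:sharp}
For every $\epsilon>0$ there is $\beta_1\in(1,\beta_0)$, and for every $\beta\in(1,\beta_1)$ there is $\alpha_1>0$, with the following property. If $n/N\to\alpha_\infty\in(0,\alpha_1)$, and $1\le k\le n$ is arbitrary, then w.h.p.
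\[
\Big|\frac1n\ln\cT\big(\cR(C_*\sqrt{\ab})\big)-\frac38\Big|\le\epsilon .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{th:lower}. For the upper bound fix $\eta\in(0,1]$. By \eqref{radius} we can choose $\beta_1$ so that $C_1\rho^2\le\eta^2$ and $K_0(\rho)\ge2-\eta$ on $\cC$.

We use the following consequence of the isotropic Marchenko--Pastur law and of eigenvalue rigidity \cite{BEKYY}, valid for independent centred entries of unit variance with uniformly bounded moments of every order. The largest eigenvalue of $W$ converges in probability to $2\sqrt{\alpha_\infty}+\alpha_\infty$. Moreover, if $z$ converges to a number $z_\infty$ above this edge, then $G=(z-W)^{-1}$ satisfies $\max_{i,j}|G_{ij}-\mathsf g\,\mathbf 1_{i=j}|\to0$ in probability. Here $\mathsf g$ is the smaller root of
\[
\alpha_\infty(1+z_\infty)\,\mathsf g^2-(z_\infty+\alpha_\infty)\,\mathsf g+1=0 .
\]
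Take $z=(2+\eta)\sqrt{\ab}$. As $\alpha_\infty\to0$, the number $1/(\mathsf g\sqrt{\alpha_\infty})$ tends to $1+\eta/2+\sqrt{\eta+\eta^2/4}$, which lies strictly between $1$ and $1+2\sqrt\eta$. So for small $\alpha_\infty$ we have $\mathsf g\sqrt{\alpha_\infty}<1$, and w.h.p.
\begin{equation}\label{resolvent}
0\prec G\preceq\frac2{\eta\sqrt{\ab}},\qquad\frac1{G_{jj}}\le(1+2\sqrt\eta)\sqrt{\ab}\quad\text{for all }j .
\end{equation}

Points of $\cC\setminus U$ with $a\ge L\ab^{1/4}$ have exits of depth $0$. Let $x\in\cC$ have $a\le L\ab^{1/4}$, and let $d$ be as in Proposition \ref{p:cross}. We first bound $\mu(x)$. The set $I=\{j:D_{jj}>\eta^2\sqrt{\ab}\}$ has at most $R^2/(\eta^2\sqrt{\ab})$ elements, a number that stays bounded as $N\to\infty$. Let $\Pi$ be the coordinate projection on $I$. The entrywise convergence of $G$ gives $\|\Pi G\Pi\|\le1/\sqrt{\ab}$ w.h.p., simultaneously for all sets of this size. Equivalently, $W+\sqrt{\ab}\,\Pi\preceq z$. For small $\ab$ we also have $\max_jD_{jj}\le(d+\eta^2)\sqrt{\ab}$, so that $D\preceq\sqrt{\ab}\,\big(\Pi+(d-1)_++\eta^2\big)$. Therefore
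\begin{equation}\label{mubound}
\mu(x)\le z+\big((d-1)_++\eta^2\big)\sqrt{\ab}.
\end{equation}

Now apply Proposition \ref{p:cross} with $V^2=6/\eta$. If $d\ge1$, take $v=e_\nu$. Since pattern $\nu$ is Boolean, $W_{\nu\nu}=0$, and \eqref{mubound} gives $b-d\le1+4\eta$. If $d<1$, take
\[
v=\frac{Ge_\nu}{G_{\nu\nu}} .
\]
Then $v_\nu=1$ and $v^\top(z-W)v=1/G_{\nu\nu}$. By \eqref{resolvent}, $|v|^2\le\|G\|/G_{\nu\nu}\le6/\eta$. With \eqref{mubound} this gives $b\le1+2\sqrt\eta+13\eta$.

These axes depend on $\nu$ and on the patterns, but not otherwise on $x$. So at most $3k$ pairs $(v,\ell)$ are used in all, and Proposition \ref{p:transport} applies with
\[
B=\frac{3(1+15\sqrt\eta)^2}{4(2-\eta)}\,(n+\ln N).
\]
Since $\ln N=o(n)$, taking $\eta$ small in terms of $\epsilon$ completes the proof.
\end{proof}

\begin{remark}
The limiting exponent depends on $k$ and $p$ only through their sum. This is a dynamical counterpart, in the regime of Theorem \ref{th:sharp}, of the additivity of the two loads conjectured for the free energy in \cite{ABLT}. In particular, storing many Boolean patterns instead of one offers many more ways out of the sea, but at a given total load it does not change this exponent.
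\end{remark}

\begin{remark}
The slow initial states in Theorem \ref{th:lower} are not exceptional. The proof applies to a configuration drawn from the Gibbs measure conditioned on $\cA$, that is, to the sea at equilibrium.
\end{remark}

\section{Conclusions}

We have studied how a mixed Hebbian network recalls a Boolean pattern when it receives no cue. At fixed $0<T<1$ and small load, no state of the sea holds the dynamics for a mean time longer than $N^Ce^{Cn}$. The reason is that every almost critical point of the sea can be left by turning towards a Boolean pattern, and any barrier on the way is over once the overlap is of order $\ab^{1/4}$. For $n\ge N^{2/3}\ln N$ the order $n$ of the exponent is correct. At small extensive load its coefficient tends to $3/8$ as $T\uparrow1$. All of this applies to the standard Hopfield model, and to the alternating sampler of the corresponding RBM.

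Three questions are left open. We have not determined the coefficient at temperatures away from $1$. We have no lower bound for $n<N^{2/3}\ln N$; Theorem \ref{th:upper}(c) shows that for a purely Boolean network the exponential law has broken down by the time $n$ is a small multiple of $N^{1/3}$. Finally, our lower bound does not cover a uniformly random initial state, for which one would have to control the relaxation into the sea as well as the escape from it.

\appendix

\section{The averaged landscape}\label{a:mean}

Here we prove Proposition \ref{p:mean}. We have $f''(t)=\sech^2t=\int e^{\mathrm iyt}\phi(y)\,dy$, where $\phi(y)=y/(2\sinh(\pi y/2))$ is an even probability density with exponential tails and second moment $2$. For a row $\xi$ of $\Xi$, with coordinates $\xi^j$, write
\[
\E\,e^{\mathrm iyx_j\xi^j}=c_j,\qquad\E\,\xi^je^{\mathrm iyx_j\xi^j}=\mathrm is_j .
\]
For a Boolean coordinate, $c_j=\cos yx_j$ and $s_j=\sin yx_j$. For a Gaussian one, $c_j=e^{-y^2x_j^2/2}$ and $s_j=yx_jc_j$. Since $\sin u=(u+u^3/3)\cos u+O(|u|^5)$ on the whole real line, in both cases
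\begin{equation}\label{sj}
s_j=\Big(yx_j+\frac{y^3\xt_j^3}3\Big)c_j+O(|y\xt_j|^5),\qquad|s_j|\le|yx_j|,\qquad|c_j|\le1 .
\end{equation}
Let $P(y)=\prod_jc_j$. Then $\E f''(S)=\int P\phi\,dy$ and $K=\int y^2P\phi\,dy$, so $|K|\le2$. Comparing the factors one at a time gives $|P(y)-e^{-y^2\rho^2/2}|\le Cy^4\sum_j\xt_j^4\le Cy^4a^2\rho^2$. This proves the assertions on $K$, with $K_0(\rho)=\int y^2e^{-y^2\rho^2/2}\phi(y)\,dy$.

Since $f'(t)=\int y^{-1}\sin(yt)\,\phi(y)\,dy$, we have
\[
\partial_j\Pb=-\frac{x_j}\beta+\int\frac{s_j}y\prod_{l\ne j}c_l\ \phi(y)\,dy ,
\]
and \eqref{meangrad} follows from \eqref{sj}.

For $i\ne j$, again by \eqref{sj},
\[
\partial_i\partial_j\Pb=-\int s_is_j\prod_{l\ne i,j}c_l\ \phi(y)\,dy=\Theta_{ij}+O(a^4|x_ix_j|),
\]
where
\[
\Theta_{ij}=-Kx_ix_j-K'(x_i\xt_j^3+\xt_i^3x_j),\qquad K'=\frac13\int y^4P\phi\,dy .
\]
We define $\Theta_{jj}$ by the same formula. For a Boolean coordinate $\partial_j^2\Pb=\lambda$. For a Gaussian one, integration by parts gives $\partial_j^2\Pb=\lambda-Kx_j^2$. In both cases $\partial_j^2\Pb=\Theta_{jj}+\lambda+3D_{jj}+O(a^4)$. Hence $\nabla^2\Pb=\Theta+\lambda\,\mathrm{Id}+3D$, up to a matrix of norm $O(a^4(1+\rho^2))$. The quadratic form of $\Theta$ vanishes on $x^\perp$, which proves \eqref{meanhess}.

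\section{Fluctuations of the landscape}\label{a:noise}

Here we prove Proposition \ref{p:noise}. All constants in this Appendix are absolute. Let $\mathbb P$ be the law of a row $\xi$, and let $\mathbb P_N$ be the empirical measure of the rows. For unit $u$ we have $\mathbb P(|\xi\cdot u|>s)\le2e^{-s^2/2}$. We use two standard facts on matrices with independent sub-Gaussian entries \cite[Ch.~4]{Ver}. First, $\|W\|\le C\sqrt{\ab}$ with probability at least $1-2e^{-N\ab}$, if $\ab\le1$. Second, a fixed submatrix $\Xi'$ made of $j$ rows satisfies
\begin{equation}\label{opnorm}
\|\Xi'\|\le C(\sqrt j+\sqrt n+t)\quad\text{with probability at least }1-2e^{-t^2}.
\end{equation}
The bound on $\sum_i|\xi_i|^4$ follows from Chebyshev's inequality, as $\E|\xi|^4\le3n^2$ and $\E|\xi|^8\le Cn^4$.

The gradient estimate follows from the Hessian estimate by integrating along the segment from $0$ to $x$. For the latter, we must show that, for all $\rho>0$ and all unit $u,v$,
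\begin{equation}\label{goal}
\big|(\mathbb P_N-\mathbb P)\big[\tanh^2(\rho\,\xi\cdot u)\,(\xi\cdot v)^2\big]\big|\le C\rho^2\sqrt{\ab}+C\ab^{3/4}.
\end{equation}

We use the following combination of the local maximal inequality for Vapnik--Chervonenkis (VC) classes with Talagrand's inequality \cite[Ch.~3]{GN}. If a class of sets has VC dimension at most $d_0$ and all its members have probability at most $q\le1$, then with probability at least $1-e^{-t}$,
\[
\sup_E|\mathbb P_N(E)-\mathbb P(E)|\le C(\sqrt{qr}+r),\qquad r=\frac{d_0\ln(e/q)+t}N .
\]
The sets $E_{s,s'}=\{|\xi\cdot u|>s,\ |\xi\cdot v|>s'\}$ are built from four half-spaces, so they form a class of VC dimension at most $Cn$. Apply the inequality with $t=2\ln N$, for $q=1$ and for the values $q=2^j\ab<1$, $j\ge1$. Put $\Lambda^2=2\ln(1/\ab)$. W.h.p., all these sets satisfy
\begin{equation}\label{vc}
|\mathbb P_N(E)-\mathbb P(E)|\le C\sqrt{\ab}\;\mathbb P(E)^{1/4}+C\ab\Lambda^2,
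\end{equation}
and those with $\mathbb P(E)\le2\ab$ satisfy $\mathbb P_N(E)\le C\ab\Lambda^2$.

Now write
\[
\tanh^2(\rho\,\xi\cdot u)\,\min\{(\xi\cdot v)^2,\Lambda^2\}=\int_0^\infty\!\!\int_0^\Lambda\mathbf 1_{E_{s,s'}}\ 2s'\,ds'\ d\big(\tanh^2\rho s\big).
\]
The measure $d(\tanh^2\rho s)$ has mass one and density at most $2\rho^2s$. Also $\mathbb P(E_{s,s'})\le2e^{-(s^2+s'^2)/4}$. By \eqref{vc}, the truncated function contributes at most $C\rho^2\sqrt{\ab}+C\ab\Lambda^4$ to \eqref{goal}.

The remainder is bounded by $((\xi\cdot v)^2-\Lambda^2)_+$, whose mean under $\mathbb P$ is at most $4\ab$. Since $\mathbb P(|\xi\cdot v|>\Lambda)\le2\ab$, for every $v$ the remainder is nonzero on at most $j=\lceil CN\ab\Lambda^2\rceil$ rows. Apply \eqref{opnorm} with $t^2=2j\ln(eN/j)$ and take a union bound. W.h.p., every submatrix with $j$ rows has squared norm at most $CN\ab\Lambda^4$. So the remainder has mean at most $C\ab\Lambda^4$ under $\mathbb P_N$. Since $\ab\Lambda^4\le C\ab^{3/4}$, this proves \eqref{goal}.

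\section{Calculating the weight of the shell}\label{a:shell}

Here we prove Proposition \ref{p:shell}. We keep the few large Boolean coordinates of the hidden layer and replace the other patterns by Gaussian ones, following \cite{Ali}. We then bound the cost of the large coordinates directly.

Let $\cM$ be the centred Gaussian measure with covariance $(\beta/N)\,\mathrm{Id}$, and put
\[
Z(X)=\int_X\prod_i\cosh(\xi_i\cdot x)\,d\cM(x),\qquad\cZ(J)=2^{-N}\sum_\sigma e^{\beta\sigma^\top J\sigma/(2N)} .
\]
Then $Q(X)=Z(X)/Z(\R^n)$ and $Z(\R^n)=\cZ(\Xi\Xi^\top)$. Let $\Xi^g$ be obtained from $\Xi$ by replacing the Boolean columns with independent Gaussian ones, and define $Z^g$ and $Q^g$ accordingly. Our reference value is $\cF=\E\ln Z^g(\{|x|\le R_1\})$.

\emph{Concentration.} Consider a function $Y(\Xi)=\ln\int e^{\sigma\cdot\Xi x}\,d\varrho(\sigma,x)$, where $\varrho$ is a deterministic finite positive measure supported on $|x|\le4R_1$. It is convex and $4R_1\sqrt N$-Lipschitz in the entries of $\Xi$. Talagrand's inequality for convex Lipschitz functions of bounded independent variables, followed by Gaussian concentration \cite{BLM}, gives
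\begin{equation}\label{conc}
\mathrm{Prob}\big(|Y-\E Y|>t\big)\le Ce^{-ct^2/N}.
\end{equation}
The same holds for $Y(\Xi^g)$. Note that $t=N\delta^2$ gives $t^2/N=\delta^{-2}\ln N$.

\emph{Replacement.} Suppose that, on the support of $\varrho$, the coordinates $x_\nu$ with $\nu\in I\subset\{1,\dots,k\}$ take fixed values $u_\nu$, and the other Boolean coordinates have modulus at most $\delta$. We claim that
\begin{equation}\label{replace}
\E Y(\Xi)\le\E Y(\Xi^g)+\frac N6\sum_{\nu\in I}u_\nu^4+CN\delta^2,
\end{equation}
and that $|\E Y(\Xi)-\E Y(\Xi^g)|\le CN\delta^2$ if $I$ is empty.

Let $\Xi_t$ have entries $\sqrt t\,\Xi_{i\nu}+\sqrt{1-t}\,\Xi^g_{i\nu}$ in the first $k$ columns, and agree with $\Xi$ in the others. A uniform sign $\xi$ satisfies $\E\,\xi\varphi(\xi)=\E\varphi'(\xi)-\frac14\int_{-1}^1(1-s^2)\varphi'''(s)\,ds$ for smooth $\varphi$. Together with Gaussian integration by parts, this gives
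\[
\frac d{dt}\E Y(\Xi_t)=-\frac t8\sum_{i\le N}\sum_{\nu\le k}\int_{-1}^1(1-s^2)\,\E\Big[(\partial_{i\nu}^4Y)(\Xi_t)\big|_{\Xi_{i\nu}=s}\Big]ds .
\]
Here $\partial_{i\nu}^4Y$ is the fourth cumulant of $\sigma_ix_\nu$ under the Gibbs average $\langle\cdot\rangle$ defined by $Y$. For $\nu\in I$ it is at least $-2u_\nu^4$, because the fourth cumulant of a $\pm1$ variable is at least $-2$. After integration in $s$ and $t$, these terms contribute at most $\frac N6\sum_Iu_\nu^4$. For $\nu\notin I$ the cumulant has modulus at most $C\langle x_\nu^4\rangle$. Restoring $\Xi_{i\nu}$ from $s$ to its original value changes this average by a factor at most $e^{4\delta}$. Since $\sum_{\nu\le k,\,\nu\notin I}x_\nu^4\le16R_1^2\delta^2$, these terms contribute $O(N\delta^2)$. This proves the claim.

\emph{The weight of $X_0$.} The averaged measure $\E Q^g$ is rotation invariant. So $\E Q^g(|x|\le R_1,\ a(x)>\delta)\le2ne^{-n\delta^2/(2R_1^2)}\to0$. By \eqref{close}, which also holds for Gaussian patterns, $Q^g(|x|\le R_1)\ge1/2$. Hence $Z^g(X_0)\ge\frac12Z^g(\{|x|\le R_1\})$ w.h.p., and \eqref{conc} gives $\E\ln Z^g(X_0)\ge\cF-CN\delta^2$. Replacement with $I$ empty and \eqref{conc} now show that w.h.p.
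\begin{equation}\label{well}
\ln Z(X_0)\ge\cF-CN\delta^2 .
\end{equation}

\emph{A heavier Gaussian pattern.} Let $\Gamma$ be an $N\times(n-1)$ standard Gaussian matrix, and let $g\in\R^N$ be an independent standard Gaussian vector. We claim that w.h.p.
\begin{equation}\label{spike}
\ln\cZ\big(\Gamma\Gamma^\top+(1+\vartheta)gg^\top\big)\le\cF+CN\delta^2 .
\end{equation}
We use the second moment computation for the spiked Wishart model \cite{OMH,PWBM}; undetectable spikes of this kind were used for another purpose in \cite{BKW}. Draw $\mathsf u$ uniformly from the unit sphere of $\R^n$. Given $\mathsf u$, let $\Xi^\vartheta$ have independent centred Gaussian rows with covariance $\mathrm{Id}+\vartheta\mathsf u\mathsf u^\top$. The matrix in \eqref{spike} has the law of $\Xi^\vartheta(\Xi^\vartheta)^\top$. Since $\vartheta<1$, a Gaussian integral shows that the density of $\Xi^\vartheta$ with respect to the law of $\Xi^g$ has second moment $\E(1-\vartheta^2r^2)^{-N/2}$. Here $r$ is the scalar product of two independent copies of $\mathsf u$, and its density is at most $\sqrt n\,(1-r^2)^{(n-3)/2}$. By Bernoulli's inequality,
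\[
(1-\vartheta^2r^2)^{-N/2}\le(1-r^2)^{-N\vartheta^2/2}=(1-r^2)^{-(n-3)/2},
\]
so the second moment is at most $2\sqrt n$. By \eqref{close} and \eqref{conc}, the inequality $\ln Z^g(\R^n)\le\cF+CN\delta^2$ fails with probability at most $1/N$. By Cauchy--Schwarz, \eqref{spike} fails with probability at most $(2\sqrt n/N)^{1/2}\to0$.

\emph{The weight of $X_*$.} To each $x\in X_*$ associate the set $I=\{\nu\le k:|x_\nu|>\delta\}$, and the vector $u\in\R^I$ obtained by rounding $(x_\nu)_{\nu\in I}$ towards zero on the grid $N^{-2}\mathbb Z$. Since $1\le|I|\le4R_1^2/\delta^2$, at most $\exp\{C\delta^{-2}\ln N\}$ pairs $(I,u)$ arise. When $\|\Xi\|\le C\sqrt N$, the rounding changes $\sum_if(\xi_i\cdot x)$ by at most $1$. Under $\cM$, the coordinates in $I$ round to $u$ with probability at most $e^{-N|u|^2/(2\beta)}$. Therefore
\begin{equation}\label{cover}
Z(X_*)\le\sum_{(I,u)}\exp\Big\{1-\frac{N|u|^2}{2\beta}+Y_{I,u}(\Xi)\Big\}.
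\end{equation}
Here $e^{Y_{I,u}}$ is the integral of $\prod_i\cosh(\xi_i\cdot x)$ with the coordinates in $I$ frozen at $u$. The other coordinates are integrated against $\cM$, over the set where they have norm at most $2R_1$ and the Boolean ones have modulus at most $\delta$.

For Gaussian patterns, the frozen coordinates act on the neurons as a field $|u|g$. Drop the restrictions on the other coordinates, and add Gaussian patterns until there are $n-1$ unfrozen ones. Both operations increase $Y_{I,u}$. Using
\[
|u|\,g\cdot\sigma\le\frac{N|u|^2}{2\beta(1+\vartheta)}+\frac{\beta(1+\vartheta)}{2N}(g\cdot\sigma)^2
\]
and \eqref{spike}, we find that $Y_{I,u}(\Xi^g)\le\cF+N|u|^2/(2\beta(1+\vartheta))+CN\delta^2$ with probability at least $1/2$. By \eqref{conc}, the same bound holds for its mean, with a larger $C$. Now apply \eqref{replace}, and then \eqref{conc} with $t$ a large multiple of $N\delta^2$, which allows a union bound over $(I,u)$. From \eqref{cover} we obtain, w.h.p.,
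\[
\ln Z(X_*)\le\cF+CN\delta^2-N\min_{(I,u)}\sum_{\nu\in I}\Upsilon(u_\nu),\qquad\Upsilon(t)=\frac{b_*t^2}2-\frac{t^4}6 .
\]
The function $\Upsilon$ is nonnegative for $|t|\le\sqrt2\,a_*$, a range that contains every $u_\nu$. It attains its maximum $3b_*^2/8$ at $\pm a_*$, and some $|u_\nu|$ is within $3\delta$ of $a_*$. Each sum is therefore at least $3b_*^2/8-C\delta^2$. Comparison with \eqref{well} proves Proposition \ref{p:shell}.

\end{document}
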